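\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{The optimal accuracy of backtests for generalized extremiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalized extremile minimizes an expected loss whose weights involve the unknown distribution. This loss cannot be used to evaluate forecasts, and one has to report further statistics or settle for an approximation. We determine how accurate such an approximation can be. For a coherent distortion risk measure with H\"older continuous distortion function $D$, and outcomes in the unit interval, the smallest worst-case error achievable with $k$ jointly elicitable statistics is
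\[
\frac{1}{16k^2}\Big(\int_0^1\sqrt{D''(u)}\,\dd u\Big)^2+o(k^{-2}).
\]
It is attained by $k-1$ quantiles and one mixture of expected shortfalls. For an arbitrary continuous distortion function, a class of strongly convex losses, and scores that use $m$ observations at a time, the optimal error is that of the best approximation of $D$ by $k$ polynomial pieces of degree $m$, up to constant factors in the error and in $k$. The lower bounds only require the reported statistics to be continuous along finite mixtures, and they apply to all backtests, whether or not these are based on a score. They also give the amount by which a risk can be misreported, in every period, without any test being able to detect it.
\end{abstract}

\section{Introduction}

Quantiles and expectiles can be estimated, regressed and backtested with a single tool, because each of them minimizes the expectation of a known loss; see \cite{Gneiting2011}. The extremiles of \cite{Daouia2019} are also defined by a minimization, and \cite{Debrauwer2024} placed the three concepts in one framework. Given a distortion function $D$ with density $d$ and a loss function $\ell$, their \emph{generalized extremile} of a continuous random variable $X\sim F$ is
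\begin{equation}\label{eq:def}
e(F;D,\ell)=\argmin_{c}\E\big[d(F(X))\{\ell(X,c)-\ell(X,0)\}\big]
=\argmin_{c}\E\big[\ell(X_D,c)-\ell(X_D,0)\big],
\end{equation}
where $X_D$ has distribution function $D\circ F$. Square loss gives the distortion risk measures, which are coherent when $D$ is convex. The choice $D(u)=u^r$, with $r=\ln(1/2)/\ln\tau$, then gives the extremile of order $\tau\ge1/2$.

The criterion in \eqref{eq:def} differs in one important respect from the usual criteria for quantiles and expectiles. Its weight $d(F(X))$ cannot be computed from a forecast and an observation. A better formula would not help, since the mean is the only coherent distortion risk measure with continuous $D$ that is \emph{elicitable}, that is, the minimizer of an expected score \citep{Ziegel2016,WangZiegel2015}. Two remedies are known. One can report additional statistics: expected shortfall is elicitable together with a quantile \citep{FisslerZiegel2016}. One can also let the score use several independent observations \citep{Casalaina2017}: the expected maximum of two copies of $X$ is elicitable from pairs. These constructions do not cover an extremile of generic order, the proportional hazard transform or the Wang transform. For such risk measures one can backtest a finite set of quantiles instead, in the spirit of \cite{Emmer2015} and \cite{Bettels2022}.

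This raises a quantitative question. Suppose that a forecaster may be asked for any $k$ statistics, and that $m$ observations are available for each forecast. How well can the generalized extremile be pinned down, and which statistics should be asked for? Denote the smallest achievable worst-case error by $\eps_{k,m}$ (see Definition~\ref{def:accuracy}). Our first main result is that, for every coherent distortion risk measure with H\"older continuous $D$,
\begin{equation}\label{eq:intro1}
\lim_{k\to\infty}k^2\eps_{k,1}=\frac1{16}\Big(\int_0^1\sqrt{D''(u)}\,\dd u\Big)^2 .
\end{equation}
The limit is attained by the functionals of \cite{FisslerZiegel2016}, which are thus asymptotically optimal among all continuous elicitable functionals. For an extremile the limit equals $(1-1/r)/4$. By comparison, $k$ quantiles on their own leave an error of order $1/k$. Our second main result treats general pairs $(D,\ell)$ and every $m$. If $\sigma_{k,m}(D)$ is the error of the best uniform approximation of $D$ by $k$ polynomial pieces of degree $m$, with freely chosen knots, then
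\begin{equation}\label{eq:intro2}
\sigma_{Ck,m}(D)\le C\,\eps_{k,m}
\qquad\mbox{and}\qquad
\eps_{Ck,m}\le C\,\sigma_{k,m}(D)
\end{equation}
for all $k$ and all continuous $D$, with an integer $C$ that depends only on $m$ and the loss.

The closest earlier work concerns exact elicitation. \cite{Lambert2008} introduced elicitation complexity, and \cite{FrongilloKash2021} computed it for finite mixtures of expected shortfalls, within the class of identifiable functionals. \cite{Casalaina2017} gave lower bounds on the number of observations needed for one-dimensional reports. \cite{Cao2026} showed that a distortion risk measure is the expectation of a function of finitely many observations and finitely many fixed quantiles if and only if $D$ is piecewise polynomial, and they bounded the error made by replacing $D$ with a polynomial. These results do not exclude that some other choice of statistics gives a far smaller error. The lower bounds in \eqref{eq:intro1} and \eqref{eq:intro2} do exclude this, without any assumption of identifiability or of smoothness of the score.

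The lower bounds are topological. For any continuous choice of statistics we find two families of distributions that generate the same data, such that the statistics are constant on each family while the generalized extremile differs. That such families obstruct elicitation was observed by \cite{Casalaina2017}; the difficulty is to find them without knowing the statistics. We use a Borsuk--Ulam theorem, as is classical for nonlinear widths \citep{DeVore1989}, on the space of labelled partitions of an interval that appears in \cite{HobbyRice1965} and \cite{Alon1987}.

Section~\ref{sec:reports} sets out the framework and constructs scores for piecewise polynomial distortion functions. Section~\ref{sec:main} contains the main results, first for square loss and then in general, followed by applications. Section~\ref{sec:conclusion} lists what remains open. Longer proofs are in the Appendices.

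\section{Elicitable reports and their properties}\label{sec:reports}

\subsection{Generalized extremiles and assumptions}

We consider outcomes in $[0,1]$, so that all errors are measured relative to the range of the outcome, and we identify distributions with their distribution functions. A \emph{distortion function} is a continuous non-decreasing $D:[0,1]\to[0,1]$ with $D(0)=0$ and $D(1)=1$. We define $e(F)=e(F;D,\ell)$ by the second expression in \eqref{eq:def}, with $c\in[0,1]$; a density $d$ is not needed. Write $\ell'(x,c)$ for the derivative of the loss with respect to $c$. The following assumptions are in force unless stated otherwise.
\begin{itemize}
\item[\textbf{(A1)}] On $[0,1]^2$ the function $\ell'$ is non-increasing in $x$, Lipschitz continuous with constant $L$ in each argument, and $\ell'(x,x)=0$.
\item[\textbf{(A2)}] For some $\lambda>0$ we have $\ell'(x,c')-\ell'(x,c)\ge\lambda(c'-c)$ whenever $c\le c'$.
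\item[\textbf{(A3)}] The class $\cF$ of admissible distributions is convex, its members are continuous and strictly increasing on $[0,1]$ with $F(0)=0$, and every point mass on $[0,1]$ is a weak limit of members of $\cF$.
\end{itemize}
Put $\kappa=L/\lambda$. Square loss has $\kappa=1$. The expectile loss $|\delta-1_{\{x\le c\}}|(x-c)^2$ has $\kappa=\max(\delta,1-\delta)/\min(\delta,1-\delta)$. The Esscher loss $(c-x)^2\exp(\delta x)$ is covered for $|\delta|\le1$. For $\cF$ one can take all distributions with a positive density, or only the finite mixtures of Beta distributions.

The derivative of the criterion in \eqref{eq:def} is, by Fubini's theorem,
\begin{equation}\label{eq:Lambda}
\Lambda_D(c,F)=\E[\ell'(X_D,c)]=\ell'(1,c)+\int_0^1D(F(x))\,w_c(x)\,\dd x,
\qquad w_c(x)=-\frac{\partial}{\partial x}\ell'(x,c).
\end{equation}
This holds for every distribution $F$ on $[0,1]$. Since $\ell'(0,c)\ge\lambda c$ and $\ell'(1,c)\le-\lambda(1-c)$, we have
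\begin{equation}\label{eq:w}
0\le w_c\le L\quad\mbox{almost everywhere},\qquad \int_0^1w_c(x)\,\dd x\ge\lambda .
\end{equation}
Moreover $\Lambda_D(0,F)\le0\le\Lambda_D(1,F)$, and the slopes of $\Lambda_D(\cdot,F)$ lie between $\lambda$ and $L$. Hence $e(F)$ is its unique root, and
\begin{equation}\label{eq:root}
\lambda|c-e(F)|\le|\Lambda_D(c,F)|\le L|c-e(F)|,\qquad c\in[0,1].
\end{equation}
It follows from \eqref{eq:Lambda}--\eqref{eq:root} that $e(F)$ is continuous under uniform convergence of $F$, and that for any other distortion function $P$
\begin{equation}\label{eq:stability}
|e(F;D,\ell)-e(F;P,\ell)|\le\kappa\,\|D-P\|_\infty .
\end{equation}

\subsection{Reports, scores and backtests}

\begin{definition}
A \emph{report} of dimension $k$ is a map $\Gamma:\cF\to\R^k$ such that, for all $F_1,\dots,F_N\in\cF$, the value $\Gamma(\sum_ip_iF_i)$ depends continuously on the probability vector $(p_1,\dots,p_N)$. It is \emph{$m$-elicitable} if there is a score $S(y,x_1,\dots,x_m)$, defined for $y$ in a set containing $\Gamma(\cF)$, such that for every $F\in\cF$ and independent $X_1,\dots,X_m\sim F$ the expectation $\E[S(y,X_1,\dots,X_m)]$ is finite and is uniquely minimized at $y=\Gamma(F)$.
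\end{definition}

Some restriction on reports is unavoidable. Otherwise one could encode the whole distribution in one real number and apply a strictly proper scoring rule; see \cite{FrongilloKash2021}. Continuity along finite mixtures is weaker than continuity for the weak topology or for total variation.

Our lower bounds do not use the score, but only the following consequence of its existence.

\begin{definition}
Two values $y,y'$ of a report $\Gamma$ are \emph{$m$-confounded} if there are $F_1,\dots,F_N$ and $G_1,\dots,G_N$ in $\cF$ with $\Gamma(F_i)=y$ and $\Gamma(G_i)=y'$ for all $i$, and
\begin{equation}\label{eq:confounded}
\sum_{i=1}^NF_i^{\otimes m}=\sum_{i=1}^NG_i^{\otimes m}.
\end{equation}
The report is \emph{$m$-separating} if $m$-confounded values are always equal.
\end{definition}

\begin{proposition}\label{prop:separating}
\begin{itemize}
\item[(i)] Every $m$-elicitable report is $m$-separating.
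\item[(ii)] Suppose that in each of finitely many independent periods one observes $m$ independent draws from a distribution in $\cF$, which may change between periods. Let $y,y'$ be $m$-confounded. Then every level $\alpha$ test of the hypothesis that $\Gamma=y$ in all periods has power at most $\alpha$ against some alternative with $\Gamma=y'$ in all periods.
\end{itemize}
\end{proposition}
\begin{proof}
Part (i) is the criterion of \cite{Casalaina2017}. If $y\ne y'$, the integral of $S(y',\cdot)-S(y,\cdot)$ is positive against the left-hand side of \eqref{eq:confounded} and negative against the right-hand side. For (ii), draw the distribution of each period independently and uniformly from the $F_i$. The test then rejects with probability at most $\alpha$. By \eqref{eq:confounded} this probability does not change if we draw from the $G_i$. It is therefore at most $\alpha$ for some fixed sequence of $G_i$'s.
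\end{proof}

We can now define the two quantities studied in this paper.

\begin{definition}\label{def:accuracy}
The \emph{optimal accuracy} with $k$ statistics and $m$ observations is
\[
\eps_{k,m}=\inf_{\Gamma,h}\ \sup_{F\in\cF}|e(F;D,\ell)-h(\Gamma(F))|,
\]
where $\Gamma$ ranges over the $m$-elicitable reports of dimension $k$, and $h$ over all functions $\R^k\to\R$. The \emph{undetectable error} is
\[
\beta_{k,m}=\inf_\Gamma\ \sup\{|y_1-y_1'|:\ y,y'\mbox{ are $m$-confounded values of }\Gamma\},
\]
where $\Gamma$ ranges over all reports of dimension $k$, elicitable or not, whose first coordinate is $e(\cdot\,;D,\ell)$.
\end{definition}

Both quantities are non-increasing in $k$, since a constant coordinate can be added to a report.

\subsection{Piecewise polynomial distortion functions}

For a continuous function $f$ on a compact interval $I$, let $E_m(f,I)$ be its uniform distance to the polynomials of degree at most $m$. Define
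\[
\sigma_{k,m}(D)=\inf\max_aE_m(D,I_a),
\]
where the infimum is over the partitions of $[0,1]$ into at most $k$ closed non-overlapping intervals $I_a$. The next two propositions supply all our upper bounds. They are proved in Appendix~\ref{app:A}.

\begin{proposition}\label{prop:score}
Let $P$ be a distortion function that is a polynomial of degree at most $m$ between consecutive points of $0=\alpha_0<\alpha_1<\dots<\alpha_k=1$. Then
\[
\Gamma(F)=\big(F^{-1}(\alpha_1),\dots,F^{-1}(\alpha_{k-1}),\,e(F;P,\ell)\big)
\]
is an $m$-elicitable report of dimension $k$.
\end{proposition}

The score combines known ideas. For $m=1$ see \cite{FisslerZiegel2016,FisslerZiegel2021} for square loss and \cite{Fissler2024} for the tail distortion. For polynomial pieces see \cite{Frongillo2019} and \cite{Cao2026}.

\begin{proposition}\label{prop:monotone}
For every $s>\sigma_{k,m}(D)$ there is a distortion function $P$, consisting of at most $(m+2)k$ polynomial pieces of degree at most $m$, with $\|D-P\|_\infty\le2s$.
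\end{proposition}

That monotonicity costs only a constant factor when the knots are free is known from \cite{Leviatan1997}. The version above has a short direct proof.

\section{Optimal accuracy}\label{sec:main}

\subsection{Square loss and convex distortion function $D$}

With square loss, \eqref{eq:Lambda} gives $e(F)=1-\int_0^1D(F(x))\,\dd x$. We start with the setting of ordinary backtesting, where the risk measure is coherent and each forecast is followed by one observation. For convex $D$ we denote by $D''$ the second derivative, which exists almost everywhere.

\begin{theorem}\label{thm:square}
Let $\ell$ be the square loss and let $D$ be convex.
\begin{itemize}
\item[(i)] \textbf{[Finite $k$]} For every $k\ge1$,
\[
\tfrac12\,\sigma_{k+1,1}(D)\le\eps_{k,1}\le\sigma_{k,1}(D).
\]
\item[(ii)] \textbf{[Exact asymptotics]} If $1-D(u)\le C(1-u)^\gamma$ for some $C,\gamma>0$, then
\[
\lim_{k\to\infty}k^2\eps_{k,1}=\lim_{k\to\infty}k^2\sigma_{k,1}(D)=\frac1{16}\Big(\int_0^1\sqrt{D''(u)}\,\dd u\Big)^2<\infty .
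\]
\end{itemize}
Both statements remain true if the infimum defining $\eps_{k,1}$ is taken over all $1$-separating reports.
\end{theorem}

The upper bound is obtained from a polygon $P$ inscribed in the graph of $D$. Since $P$ is convex, $e(F;P,\ell)$ is a finite mixture of expected shortfalls, the mean being counted as the expected shortfall at level $0$. The report consists of this mixture and the quantiles at the $k-1$ interior vertices.

\begin{remark}
The last coordinate of this report is essential. Let $\cF$ consist of all continuous strictly increasing distribution functions, and report only the quantiles at $k$ fixed levels. These levels divide $[0,1]$ into $k+1$ intervals, and on one of them, say $[\alpha,\alpha']$, the function $D$ increases by at least $1/(k+1)$. Fix the quantiles up to level $\alpha$ close to $0$ and the others close to $1$. In between, $F$ can stay close to $\alpha$ or close to $\alpha'$. The error is therefore at least $1/(2k+2)$.
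\end{remark}

\subsection{General loss functions and distortion functions}

For $f$ continuous on $I$, put
\[
\omega_{m+1}(f,I)=\sup\Big\{\Big|\sum_{j=0}^{m+1}(-1)^j\binom{m+1}{j}f(u+jh)\Big|:\ u,\ u+(m+1)h\in I\Big\}.
\]
By the theorem of \cite{Whitney1957} there is a constant $W_m$, depending on $m$ only, with
\begin{equation}\label{eq:whitney}
E_m(f,I)\le W_m\,\omega_{m+1}(f,I).
\end{equation}
Let $\cV=\{-1,1\}^{m+1}$ and $\pi(v)=v_1\cdots v_{m+1}$. We call $v\in\cV$ even if $\pi(v)=1$ and odd otherwise. The next lemma is the central step of the paper. It holds for every report, elicitable or not.

\begin{lemma}\label{lem:key}
Let $k,m\ge1$ and $n=2^{m+1}k$. Suppose that $[0,1]$ contains $n$ non-overlapping intervals $I_a$ with $\omega_{m+1}(D,I_a)>\omega>0$. Then for every report $\Gamma$ of dimension $k$ there are $F_v\in\cF$, $v\in\cV$, such that
\begin{itemize}
\item[(a)] $\sum_v\pi(v)F_v^{\otimes m}=0$;
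\item[(b)] $\Gamma(F_v)$ depends on $v$ only through $\pi(v)$;
\item[(c)] $\sum_v\pi(v)\Lambda_D(c,F_v)\ge\lambda\omega$ for all $c\in[0,1]$.
\end{itemize}
If $m=1$ and $D$ is convex, then $n=k+1$ intervals suffice, and the two distributions with odd index can be taken equal.
\end{lemma}

\begin{lemma}\label{lem:consequence}
Under the assumptions of Lemma~\ref{lem:key}, both $\eps_{k,m}$ and $\beta_{k,m}/2$ are at least $2^{-m-1}\omega/\kappa$. The bound on $\eps_{k,m}$ remains true if the infimum is taken over all $m$-separating reports.
\end{lemma}
\begin{proof}
By (a) and (b), the values of $\Gamma$ on the even and the odd family are $m$-confounded. If $\Gamma$ is separating they equal one value $y$. Let $c$ be the point of $[0,1]$ nearest to $h(y)$. By (c) and \eqref{eq:root},
\[
\lambda\omega\le2^{m+1}L\max_v|c-e(F_v)|\le2^{m+1}L\max_v|h(\Gamma(F_v))-e(F_v)| .
\]
If instead the first coordinate of $\Gamma$ is $e$, let $c$ and $c'$ be its values on the even and the odd family. The even terms in (c) then vanish, and so $\lambda\omega\le2^mL(c'-c)$.
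\end{proof}

We can now state the general result.

\begin{theorem}\label{thm:general}
For every distortion function $D$ and all $k,m\ge1$,
\[
\eps_{k,m}\ \ge\ \frac{\sigma_{2^{m+1}k,\,m}(D)}{2^{m+1}W_m\,\kappa}
\qquad\mbox{and}\qquad
\eps_{(m+2)k,\,m}\ \le\ 2\kappa\,\sigma_{k,m}(D).
\]
The lower bound remains true if the infimum is taken over all $m$-separating reports.
\end{theorem}

The proofs of Lemma~\ref{lem:key} and of Theorems~\ref{thm:square} and~\ref{thm:general} are in Appendix~\ref{app:B}. To obtain explicit rates we use one more assumption.
\begin{itemize}
\item[\textbf{(A4)}] The distributional derivative of $D$ of order $m+1$ is a locally finite signed measure $\nu$ on $(0,1)$, and $|\nu|([u,1-u])\le Cu^{\gamma-m}$ for some $C>0$, $\gamma\in(0,1)$ and all $u\in(0,1/2)$.
\end{itemize}
Under \textbf{(A4)} let $D^{(m+1)}$ be the density of the absolutely continuous part of $\nu$, and put
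\[
V_m(D)=\Big(\int_0^1|D^{(m+1)}(u)|^{1/(m+1)}\,\dd u\Big)^{m+1}.
\]

\begin{corollary}\label{cor:rate}
Under \textbf{(A4)} the number $V_m(D)$ is finite, and there is a constant $C_m$, depending on $m$ only, such that
\[
\frac{V_m(D)}{C_m\kappa}\le\liminf_{k\to\infty}k^{m+1}\eps_{k,m}\le\limsup_{k\to\infty}k^{m+1}\eps_{k,m}\le C_m\kappa\,V_m(D).
\]
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:asymptotics} in Appendix~\ref{app:B}, $k^{m+1}\sigma_{k,m}(D)\to V_m(D)/(2^{2m+1}(m+1)!)<\infty$. Combine this with Theorem~\ref{thm:general} and the monotonicity of $\eps_{k,m}$ in $k$.
\end{proof}

\begin{remark}
\textbf{(i)} Some smoothness of the loss is needed. With the quantile loss and a strictly increasing $D$, the generalized extremile is a quantile of $X$, and $\eps_{1,1}=0$.\\
\textbf{(ii)} The lower bound in Theorem~\ref{thm:general} uses \textbf{(A2)} only through the inequality $\int w_c\ge\lambda$. It therefore also holds for the Huber loss with threshold $\delta$, with $\kappa=1/\min(\delta,1)$ and any choice of minimizer.\\
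\textbf{(iii)} The lower bounds on $\eps_{k,m}$ pass to every class of distributions that contains $\cF$, including classes with unbounded support, because the restriction of an elicitable report is elicitable.
\end{remark}

\subsection{Applications of the main results}

The first application concerns a forecaster who reports the generalized extremile itself, together with any $k-1$ further statistics that a supervisor may request.

\begin{corollary}\label{cor:undetectable}
For all $k,m\ge1$ we have $\beta_{k+1,m}\le2\eps_{k,m}$ and
\[
\beta_{k,m}\ge\frac{\sigma_{2^{m+1}k,\,m}(D)}{2^mW_m\,\kappa}.
\]
Under the assumptions of Theorem~\ref{thm:square}(ii),
\[
\lim_{k\to\infty}k^2\beta_{k,1}=\frac18\Big(\int_0^1\sqrt{D''(u)}\,\dd u\Big)^2 .
\]
\end{corollary}
\begin{proof}
Let $\Gamma$ be $m$-elicitable with $|e-h\circ\Gamma|\le\eps$. By Proposition~\ref{prop:separating}(i), confounded values of the report $(e,\Gamma)$ have the same $\Gamma$-part. Their first coordinates thus differ by at most $2\eps$. The lower bounds in Theorems~\ref{thm:square} and~\ref{thm:general} are derived from Lemma~\ref{lem:consequence}, and hence apply to $\beta_{k,m}/2$ as well.
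\end{proof}

For convex $D$ and $m=1$ the odd family in Lemma~\ref{lem:key} is a single distribution $F$, and by the proof of Lemma~\ref{lem:consequence} it has the larger risk. An institution with i.i.d.\ losses from $F$ can therefore understate its risk in every period, by the amount in the lower bound. The observed losses have exactly the law that they have in a situation where all $k$ reported numbers are correct.

\begin{corollary}[Extremiles]\label{cor:extremile}
Let $D(u)=u^r$ with $r\ge1$.
\begin{itemize}
\item[(i)] For square loss, $k^2\eps_{k,1}\to(1-1/r)/4$. For $r=2$ and all $k$,
\[
\frac1{8(k+1)^2}\le\eps_{k,1}\le\frac1{8k^2}.
\]
\item[(ii)] For every loss satisfying \textbf{(A1)} and \textbf{(A2)}, $\eps_{k,m}$ is of exact order $k^{-(m+1)}$ as $k\to\infty$, unless $r\in\{1,\dots,m\}$. In that case $\eps_{1,m}=0$.
\end{itemize}
\end{corollary}
\begin{proof}
Assumption \textbf{(A4)} holds, and $V_m(D)=|r(r-1)\cdots(r-m)|\,\{(m+1)/r\}^{m+1}$. Apply Theorem~\ref{thm:square}, Corollary~\ref{cor:rate} and Proposition~\ref{prop:score}. For $r=2$ we have $E_1(D,I)=|I|^2/8$ and $\omega_2(D,I)=|I|^2/2$. Use intervals of equal length in Theorem~\ref{thm:square}(i) and Lemma~\ref{lem:consequence}.
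\end{proof}

Table~\ref{tab} gives the limit in Theorem~\ref{thm:square}(ii) for some distortion functions considered by \cite{Debrauwer2024}. For the Wang transform, the substitution $u=\Phi(z)$ turns the integral into $\int\sqrt{\tau\,\Phi'(z-\tau)}\,\dd z=\sqrt\tau\,(8\pi)^{1/4}$.

\begin{table}[htb]
\centering
\caption{Optimal accuracy for coherent distortion risk measures.}\label{tab}
\vspace*{0.2cm}
\begin{tabular}{l|l|l}
\hline
risk measure & $D(u)$ & $\lim_kk^2\eps_{k,1}$\\
\hline
expected shortfall & $(u-\tau)_+/(1-\tau)$, \ $0<\tau<1$ & $0$ \ (and $\eps_{2,1}=0$)\\[0.6ex]
extremile & $u^r$, \ $r\ge1$ & $(1-1/r)/4$\\[0.6ex]
proportional hazard transform & $1-(1-u)^{1/\tau}$, \ $\tau\ge1$ & $(\tau-1)/4$\\[0.6ex]
Wang transform & $\Phi(\Phi^{-1}(u)-\tau)$, \ $\tau\ge0$ & $\tau\sqrt{2\pi}/8$\\[0.3ex]
\hline
\end{tabular}
\end{table}

The distributions constructed for Lemma~\ref{lem:key} are close to discrete ones. Our last result shows that the rate is not caused by this. It persists when all densities are close to the uniform density.

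\begin{proposition}\label{prop:uniform}
Let $\ell$ be the square loss or an expectile loss. Instead of \textbf{(A3)}, let $\cF$ consist of the distributions with a continuous density taking values in $[1-\eta,1+\eta]$, where $0<\eta<1$. Suppose that on some interval $D$ has a continuous non-vanishing derivative of order $m+1$. Then $\eps_{k,m}\ge c_0k^{-(m+1)}$ for some $c_0>0$ and all $k$.
\end{proposition}

\section{Concluding remarks and further discussion}\label{sec:conclusion}

The two ingredients of a generalized extremile play different roles in backtesting. Within the class considered here the loss function affects the optimal accuracy only through constant factors. The distortion function determines the rate, through its approximation by piecewise polynomials. Up to constants, the best elicitable substitute for a generalized extremile is another generalized extremile, reported together with the quantiles at the knots of its distortion function.

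We have obtained the exact asymptotic constant only for square loss, convex $D$ and $m=1$. In the other cases our upper and lower constants differ, and the gap grows with $m$. Closing it would also describe the best trade-off between $k$ and $m$ when both are large. It would further be of interest to replace the bounded range by a moment condition. The behaviour of $D$ near $0$ and $1$ should then enter through a weighted approximation problem.

\appendix
\bigskip\bigskip
\noindent\textbf{\Large Appendices}

\section{Proofs of propositions in Section~\ref{sec:reports}}\label{app:A}

\subsection*{Proof of Proposition~\ref{prop:score}}
Convergence of mixture weights implies uniform convergence of the mixtures. Since members of $\cF$ are continuous and strictly increasing, their quantiles then converge, and so does $e(F;P,\ell)$. Hence $\Gamma$ is a report.

Since $P$ is continuous we can write
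\[
P(u)=p_0(u)+\sum_{a=1}^{k-1}1_{\{u\ge\alpha_a\}}\,p_a(u)
\]
with polynomials of degree at most $m$ such that $p_a(\alpha_a)=0$ for $a\ge1$. Choose $K$ with $|p_a(u)|\le K|u-\alpha_a|$ on $[0,1]$ for $a\ge1$. Let $\widehat p_a(x)$ be obtained from $p_a$ by replacing each power $u^i$, $i\ge1$, with $1_{\{\max(X_1,\dots,X_i)\le x\}}$. Then $\E[\widehat p_a(x)]=p_a(F(x))$. For $q\in[0,1]^{k-1}$ and $c\in[0,1]$ define
\begin{align*}
\widehat\Lambda(q,c)&=\ell'(1,c)+\int_0^1\Big\{\widehat p_0(x)+\sum_{a=1}^{k-1}1_{\{x\ge q_a\}}\,\widehat p_a(x)\Big\}w_c(x)\,\dd x,\\
S(q,c)&=\int_0^c\widehat\Lambda(q,z)\,\dd z+(KL+1)\sum_{a=1}^{k-1}\big(1_{\{X_1\le q_a\}}-\alpha_a\big)(q_a-X_1).
\end{align*}
The expression in braces is a step function of $x$. So $\widehat\Lambda$ is a finite linear combination of values of $\ell'(\cdot,c)$, and it is bounded and jointly measurable.

Let $(q^*,c^*)=\Gamma(F)$ and $R(q)=\sum_a\int_{q_a^*}^{q_a}(F(x)-\alpha_a)\,\dd x$. Then $R(q)>0$ unless $q=q^*$. The expectation of the last sum in $S$ exceeds its value at $q^*$ by exactly $R(q)$. Moreover, by \eqref{eq:Lambda} and \eqref{eq:w},
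\[
\big|\E[\widehat\Lambda(q,z)]-\Lambda_P(z,F)\big|
=\Big|\sum_{a=1}^{k-1}\int_{q_a}^{q_a^*}p_a(F(x))\,w_z(x)\,\dd x\Big|\le KL\,R(q).
\]
Therefore
\[
\E[S(q,c)]-\E[S(q^*,c^*)]\ge\int_{c^*}^c\Lambda_P(z,F)\,\dd z+R(q)\ge\frac\lambda2(c-c^*)^2+R(q),
\]
which is positive unless $(q,c)=(q^*,c^*)$.\qed

\subsection*{Proof of Proposition~\ref{prop:monotone}}
Take a partition into at most $k$ intervals on each of which $E_m<s$. On such an interval $[\alpha,\alpha']$ choose a polynomial within $s$ of $D$. Adding an affine function of norm at most $s$ gives a polynomial $p$ of degree at most $m$ that agrees with $D$ at both endpoints and satisfies $|p-D|\le2s$. Put
\[
P(u)=\min\Big\{D(\alpha'),\ \max_{\alpha\le t\le u}p(t)\Big\},\qquad u\in[\alpha,\alpha'].
\]
This function is continuous and non-decreasing, and agrees with $D$ at $\alpha$ and $\alpha'$. Since $D$ is non-decreasing, $|P-D|\le2s$. The polynomial $p$ has at most $\lceil m/2\rceil$ maximal intervals of strict increase. Each contains at most one subinterval on which $P$ increases, and there $P=p$. Between these subintervals $P$ is constant. This gives at most $2\lceil m/2\rceil+1\le m+2$ pieces on $[\alpha,\alpha']$.\qed

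\section{Proofs of results in Section~\ref{sec:main}}\label{app:B}

Throughout this appendix $l=m+1$.

\subsection{Preliminary results}

\subsubsection*{A Borsuk--Ulam theorem}
For a finite group $\cG$, the join $\cG^{*n}$ is the space of points $z=(t_a,g_a)_{a=1}^n$, where $(t_1,\dots,t_n)$ is a probability vector, $g_a\in\cG$, and $g_a$ is disregarded when $t_a=0$. It carries the quotient topology, and $\cG$ acts by $gz=(t_a,gg_a)_{a=1}^n$. We view $z$ as a partition of $[0,1)$ into the segments $[x_{a-1},x_a)$, where $x_a=t_1+\dots+t_a$, with label $g_a$ on the $a$th segment.

\begin{theorem}[see \cite{Volovikov1996}]\label{thm:BU}
Let $\cG\cong(\mathbb Z/2\mathbb Z)^m$ act linearly on a real vector space $U$, with $0$ as the only vector fixed by all of $\cG$. If $n>\dim U$, then every continuous map $\Psi:\cG^{*n}\to U$ with $\Psi(gz)=g\Psi(z)$ has a zero.
\end{theorem}

This is Volovikov's lemma, applied to the $(n-2)$-connected space $\cG^{*n}$ and an invariant sphere of $U$. Results of this kind go back to unpublished work of \"Ozaydin. For $m=1$ it is the classical Borsuk--Ulam theorem.

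\subsubsection*{Optimal partitions}
Let $\chi(f,I)$ denote either $E_m(f,I)$ or $\omega_l(f,I)$. In both cases $\chi$ is a seminorm in $f$, it is monotone in $I$, and $\chi\le2^lE_m$. By rescaling $I$ to $[0,1]$ one sees that it is continuous in the endpoints of $I$, and it vanishes on one-point intervals. For $f(u)=u^l/l!$ we have $\chi(f,I)=b|I|^l$, where
\[
b=\frac1{2^{2m+1}\,l!}\quad\mbox{for }\chi=E_m\quad\mbox{(Chebyshev)},\qquad\qquad b=l^{-l}\quad\mbox{for }\chi=\omega_l .
\]
For $s>0$ let $N_f(s,J)$ be the least number of intervals in a partition of $J$ on each of which $\chi(f,\cdot)\le s$. Let $\chi_k$ be the infimum of $\max_a\chi(D,I_a)$ over partitions of $[0,1]$ into at most $k$ intervals.

\begin{lemma}\label{lem:greedy}
The interval $J$ contains $N_f(s,J)-1$ non-overlapping intervals $I$ with $\chi(f,I)=s$. In particular, if $0<s<\chi_n$, then $[0,1]$ contains $n$ non-overlapping intervals $I$ with $\chi(D,I)=s$.
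\end{lemma}
\begin{proof}
As long as the remaining part of $J$ has $\chi>s$, cut off an initial interval with $\chi=s$, which is possible by continuity. If this stops after $j$ cuts, then $N_f(s,J)\le j+1$. If $s<\chi_n$, then $N_D(s,[0,1])\ge n+1$.
\end{proof}

The next lemma is of a classical type; see \cite{BurchardHale1975} for $\chi=E_m$. We give a proof that covers both choices of $\chi$ and allows $\nu$ to have a singular part.

\begin{lemma}\label{lem:asymptotics}
Under \textbf{(A4)}, $V_m(D)<\infty$ and $k^l\chi_k\to b\,V_m(D)$ as $k\to\infty$.
\end{lemma}
\begin{proof}
We use three facts. Taking common refinements gives
\begin{equation}\label{eq:N1}
N_{f+g}(s+s',J)\le N_f(s,J)+N_g(s',J).
\end{equation}
If $J$ is partitioned into $J_1,\dots,J_j$, then
\begin{equation}\label{eq:N2}
\sum_iN_f(s,J_i)-j\le N_f(s,J)\le\sum_iN_f(s,J_i).
\end{equation}
Finally, if the $l$th derivative of $f$ is a measure $\mu$, then Taylor's formula gives $\chi(f,I)\le2^l|I|^m|\mu|(I^\circ)$, where $I^\circ$ is the interior of $I$. Take $l$th roots, sum over the intervals of Lemma~\ref{lem:greedy}, and apply H\"older's inequality. This yields
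\begin{equation}\label{eq:N3}
N_f(s,J)\le1+2\big(|J|^m\,|\mu|(J^\circ)/s\big)^{1/l}.
\end{equation}

We claim that for every compact interval $J\subset(0,1)$
\begin{equation}\label{eq:N4}
\lim_{s\downarrow0}s^{1/l}N_D(s,J)=\int_J\big(b\,|D^{(l)}(u)|\big)^{1/l}\,\dd u .
\end{equation}
Given $\eta>0$, write $D=f_1+f_2+f_3$ on $J$, where $f_1^{(l)}$ is a step function, $f_2^{(l)}$ is a function with $L^1$ norm at most $\eta$, and $f_3^{(l)}$ is a singular measure. By \eqref{eq:N2} and the definition of $b$, the limit \eqref{eq:N4} holds with $f_1$ in place of $D$. By \eqref{eq:N3}, $\limsup_ss^{1/l}N_{f_2}(s,J)\le2\eta^{1/l}$. By singularity, $J$ can be partitioned into finitely many intervals forming two groups, the first of arbitrarily small total length, and the second with interiors of arbitrarily small total $|f_3^{(l)}|$-mass. So \eqref{eq:N2}, \eqref{eq:N3} and H\"older's inequality give $s^{1/l}N_{f_3}(s,J)\to0$. For $\theta>0$, \eqref{eq:N1} gives
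\[
N_D((1+2\theta)s,J)\le N_{f_1}(s,J)+N_{f_2}(\theta s,J)+N_{f_3}(\theta s,J),
\]
and the same with $D$ and $f_1$ interchanged. The integrals of $|f_1^{(l)}|^{1/l}$ and $|D^{(l)}|^{1/l}$ over $J$ differ by at most $\eta^{1/l}$. Letting $s$, then $\eta$, then $\theta$ tend to zero proves \eqref{eq:N4}.

It remains to treat the endpoints. Below, $C$ denotes constants independent of $\eta$ and $s$. Integrating the bound in \textbf{(A4)} gives $D(u)\le Cu^\gamma$. Divide $[0,\eta]$ into $O(\log(1/s))$ intervals $[2^{-i-1}\eta,2^{-i}\eta]$ and one remaining interval on which $\chi\le s$. By \eqref{eq:N3} and \textbf{(A4)}, the $i$th interval needs at most $1+C(2^{-i}\eta)^{\gamma/l}s^{-1/l}$ pieces. Hence $\limsup_ss^{1/l}N_D(s,[0,\eta])\le C\eta^{\gamma/l}$, and likewise at $1$. With \eqref{eq:N2} this shows that $V_m(D)$ is finite and that \eqref{eq:N4} also holds for $J=[0,1]$.

Let $A=(bV_m(D))^{1/l}$ and $s=(A'/k)^l$. For large $k$ we have $N_D(s,[0,1])\le k$ if $A'>A$, so that $\chi_k\le s$. If $0<A'<A$ we have $N_D(s,[0,1])>k$, so that $\chi_k\ge s$. Thus $k^l\chi_k\to A^l$.
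\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}

The set $\cV$ is a group under coordinatewise multiplication. Let $\cG$ be its subgroup of even vectors, so that $\cG\cong(\mathbb Z/2\mathbb Z)^m$. Number the intervals $I_a$ from left to right.

\medskip\noindent\emph{Step 1: finite differences.}
Grouping the vectors $v$ by their number of positive entries gives
\begin{equation}\label{eq:difference}
\sum_{v\in\cV}\pi(v)\,D\big(u+h(v_1+\dots+v_l)\big)=\sum_{j=0}^l(-1)^{l-j}\binom ljD(u-lh+2jh).
\end{equation}
This is the $l$th difference of $D$ with step $2h$. Replacing $v_1$ by $-v_1$ in the argument of $D$ changes the sign of the left-hand side. Hence there are $\omega'>\omega$ and affine functions $\theta_a$, mapping $\cV$ into $I_a$, such that
\begin{equation}\label{eq:theta}
\sum_{v\in\cV}\pi(v)\,D(\theta_a(v))\ge\omega',\qquad a=1,\dots,n.
\end{equation}

\medskip\noindent\emph{Step 2: a family of discrete distributions.}
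For $z=(t_a,g_a)_a\in\cG^{*n}$ and $v\in\cV$ put
\[
H_{z,v}(x)=\theta_a(g_av)\quad\mbox{for }x\in[x_{a-1},x_a),\qquad H_{z,v}(1)=1 .
\]
Since the $I_a$ are ordered, this is the distribution function of a distribution on $[0,1]$. It does not depend on labels with $t_a=0$, and $z\mapsto H_{z,v}$ is continuous in $L^1[0,1]$. It is affine in $v$, and $H_{gz,v}=H_{z,gv}$ for $g\in\cG$. Because $\pi(g_av)=\pi(v)$, inequality \eqref{eq:theta} gives
\[
\sum_v\pi(v)\,D(H_{z,v}(x))\ge\omega'\qquad\mbox{for all }x\in[0,1).
\]
As $\sum_v\pi(v)=0$, we conclude from \eqref{eq:Lambda} and \eqref{eq:w} that
\begin{equation}\label{eq:gap}
\sum_v\pi(v)\,\Lambda_D(c,H_{z,v})\ge\lambda\omega'\qquad\mbox{for all $c$ and all $z$}.
\end{equation}

\medskip\noindent\emph{Step 3: moving the family into $\cF$.}
Recall that the $L^1$ distance between distribution functions is the Wasserstein distance, which metrizes weak convergence on $[0,1]$. Let $M$ be a positive integer. By \textbf{(A3)} there are $G_0,\dots,G_M\in\cF$ with $G_i$ within distance $1/M$ of the point mass at $i/M$. For a distribution $H$ on $[0,1]$ put
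\[
\mathcal AH=\sum_{i=0}^Mp_i(H)\,G_i,\qquad p_i(H)=\int(1-|Mx-i|)_+\,\dd H(x).
\]
The $p_i(H)$ form a probability vector that is affine and continuous in $H$, and $\mathcal AH\in\cF$. We have $\|\mathcal AH-H\|_1\le2/M$, since $\mathcal A$ first moves mass to neighbouring grid points and then replaces these by the $G_i$. As $D$ is uniformly continuous, \eqref{eq:Lambda} and \eqref{eq:w} show that
\[
|\Lambda_D(c,\mathcal AH)-\Lambda_D(c,H)|\le L\,\|D\circ\mathcal AH-D\circ H\|_1\to0\qquad\mbox{as }M\to\infty,
\]
uniformly in $c$ and $H$. By \eqref{eq:gap} we can fix $M$ such that $F_{z,v}=\mathcal AH_{z,v}$ satisfies (c) for every $z$.

The distribution $F_{z,v}$ is affine in $v$. So $F_{z,v}^{\otimes m}$ is a polynomial of degree at most $m$ in $v_1,\dots,v_{m+1}$, with signed measures as coefficients. Each monomial omits at least one variable, and therefore sums to zero against $\pi(v)$. Hence (a) also holds for every $z$.

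\medskip\noindent\emph{Step 4: choice of $z$.}
Let $U$ be the space of families $(y_v)_{v\in\cV}$ of vectors in $\R^k$ whose sum over the even $v$ and whose sum over the odd $v$ both vanish. Then
\[
\dim U=2k(2^m-1)<n .
\]
The group $\cG$ acts on $U$ by $(gy)_v=y_{gv}$. It is transitive on the even vectors and on the odd vectors, so only $0$ is fixed. Define $\Psi:\cG^{*n}\to U$ by
\[
\Psi(z)_v=\Gamma(F_{z,v})-2^{-m}\sum_{v':\,\pi(v')=\pi(v)}\Gamma(F_{z,v'}).
\]
All $F_{z,v}$ are mixtures of $G_0,\dots,G_M$ with weights continuous in $z$, so $\Psi$ is continuous. Since $F_{gz,v}=F_{z,gv}$, we have $\Psi(gz)=g\Psi(z)$. By Theorem~\ref{thm:BU} there is a $z$ with $\Psi(z)=0$. This is property (b) for $F_v=F_{z,v}$.

If $m=1$ and $D$ is convex, all second differences are non-negative, and we can take $\theta_a(v)=u_a+h_a(v_1+v_2)$ in Step 1. For both odd vectors $v$ we then have $\theta_a(g_av)=u_a$, so the two odd distributions coincide for every $z$. The map $\Psi$ takes its values in the invariant subspace of $U$ on which the odd coordinates vanish. This subspace has dimension $k$, and so $n=k+1$ suffices.\qed

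\subsection{Proofs of Theorems~\ref{thm:square} and~\ref{thm:general}}

\subsubsection*{Proof of Theorem~\ref{thm:square}}
Let $s>\sigma_{k,1}(D)$, and take a partition into at most $k$ intervals on each of which $E_1<s$. Let $P$ interpolate $D$ linearly at their endpoints. The error of linear interpolation is at most twice the best error, and $D$ is convex, so $0\le P-D\le2s$. Hence
\[
0\le e(F;D,\ell)-e(F;P,\ell)\le2s .
\]
Use the report of Proposition~\ref{prop:score}, and let $h$ add $s$ to its last coordinate. The error is at most $s$, and thus $\eps_{k,1}\le\sigma_{k,1}(D)$.

For the lower bound take $\chi=\omega_2$. For $0<s<\chi_{k+1}$, Lemma~\ref{lem:greedy} provides $k+1$ non-overlapping intervals with $\omega_2=s$. Lemma~\ref{lem:consequence} applies with $\kappa=1$ and any $\omega\in(0,s)$. It gives
\begin{equation}\label{eq:lower1}
\eps_{k,1}\ge\chi_{k+1}/4,
\end{equation}
also when the infimum is over all separating reports.

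On an interval $I$, let $\phi$ be the chord of $D$ minus $D$. This function is concave and non-negative, so its maximum is at most twice its value at the midpoint. Twice that value is a second difference of $D$. Therefore $E_1(D,I)\le\frac12\max\phi\le\frac12\omega_2(D,I)$. So $\chi_{k+1}\ge2\sigma_{k+1,1}(D)$, and (i) follows.

For (ii) we may assume $\gamma<1$. By convexity the right derivative of $D$ at $1-u$ is at most $(1-D(1-u))/u\le Cu^{\gamma-1}$, so \textbf{(A4)} holds with $m=1$. Lemma~\ref{lem:asymptotics} gives $k^2\sigma_{k,1}(D)\to V_1(D)/16$ and $k^2\chi_{k+1}\to V_1(D)/4$. After multiplication by $k^2$, the upper bound and the lower bound \eqref{eq:lower1} thus have the same limit.\qed

\subsubsection*{Proof of Theorem~\ref{thm:general}}
The upper bound follows from Propositions~\ref{prop:score} and~\ref{prop:monotone} and inequality \eqref{eq:stability}, with $h$ the projection on the last non-constant coordinate. For the lower bound let $n=2^{m+1}k$ and $0<s<\sigma_{n,m}(D)$. By Lemma~\ref{lem:greedy} there are $n$ non-overlapping intervals with $E_m=s$. By \eqref{eq:whitney} they satisfy $\omega_{m+1}\ge s/W_m$. Apply Lemma~\ref{lem:consequence} with $\omega<s/W_m$, and let $\omega$ and then $s$ increase to their bounds.\qed

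\subsection{Proof of Proposition~\ref{prop:uniform}}

Let $J\subset(0,1)$ be a compact interval of positive length on which $D^{(l)}$ is continuous and does not vanish. Let $n=2^{m+1}k$, and divide $J$ into $6n$ closed cells $J_i$ of equal length $\Delta$. Put
\[
\phi_i(x)=\frac{\eta\Delta}{\pi l}\,\sin^2\Big(\frac{\pi(x-\min J_i)}{\Delta}\Big)\,1_{\{x\in J_i\}},
\]
where $\pi$ without an argument is the usual constant. This function is continuously differentiable with $|\phi_i'|\le\eta/l$. For $z\in\cG^{*n}$, with cut points $x_1,\dots,x_{n-1}$, let
\[
\rho_i(z)=\min\big\{1,\ \Delta^{-1}\operatorname{dist}(J_i,\{x_1,\dots,x_{n-1}\})\big\}.
\]
If $\rho_i(z)>0$, the cell $J_i$ lies in a single segment of $z$. Denote the label of this segment by $g(i)$; it is locally constant in $z$. Define
\[
F_{z,v}(x)=x+\sum_{i:\,\rho_i(z)>0}\rho_i(z)\,\phi_i(x)\sum_{j=1}^l(g(i)v)_j .
\]
The coefficient of each $\phi_i$ lies in $[-l,l]$ and is continuous in $z$. All functions $x+\sum_iy_i\phi_i(x)$ with $|y_i|\le l$ belong to $\cF$. They are mixtures of the finitely many such functions with $|y_i|=l$, with product weights that depend continuously on $(y_i)$. Hence $z\mapsto\Gamma(F_{z,v})$ is continuous for every report $\Gamma$. Also, $F_{z,v}$ is affine in $v$, and $F_{gz,v}=F_{z,gv}$. As in Steps 3 and 4 of the proof of Lemma~\ref{lem:key}, there is a $z$ for which (a) and (b) hold.

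Each $F_{z,v}$ maps every cell onto itself. By \eqref{eq:difference} and the mean value theorem for finite differences, for $x\in J_i$,
\[
\sum_v\pi(v)\,D(F_{z,v}(x))=\{2\rho_i(z)\phi_i(x)\}^l\,D^{(l)}(\xi)\qquad\mbox{for some }\xi\in J .
\]
Outside $J$ the sum vanishes, so it never changes sign. Each cut point lies at distance less than $\Delta$ from at most three cells. Thus $\rho_i(z)=1$ for at least $3n$ cells. For the square and expectile losses $w_c\ge\lambda$ almost everywhere. By \eqref{eq:Lambda} we obtain, for all $c$,
\[
\Big|\sum_v\pi(v)\,\Lambda_D(c,F_{z,v})\Big|\ge3n\,\lambda\,\min_J|D^{(l)}|\int_{J_1}(2\phi_1(x))^l\,\dd x=c_1k^{-l},
\]
with $c_1>0$ independent of $k$, because the integral is a constant multiple of $\Delta^{l+1}$. The argument of Lemma~\ref{lem:consequence} now gives $\eps_{k,m}\ge c_1k^{-l}/(2^lL)$.\qed

\end{document}
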